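# The Efficiency Bound for Transfer-Calibrated Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapting a pretrained predictor on gold-standard labels can shorten prediction-powered confidence intervals. Existing efficiency results assume that the fitted correction converges, which removes the cost of learning it from the asymptotic variance. We determine that cost exactly when it does not vanish. Suppose a correction $G$ to the source score $S$ can be described in $\alpha n$ nats, where $n$ is the number of labels. With abundant unlabeled data, the smallest asymptotic variance that can be guaranteed for the mean is $\sup\{\mathbb E\operatorname{Var}(Y\mid S,T): I(G;Y\mid S,T)\le\alpha\}$. We give the bound for every limiting ratio of labeled to unlabeled data and prove that no estimator beats it. One Wald interval attains it without knowing $\alpha$ or the target law, and its validity needs only a fourth moment. For binary labels, a gain from adaptation can be guaranteed exactly when $\alpha<I(G;Y\mid S)$. We also show that boundedly many candidate corrections suffice to approach the bound, and we find the smaller exact bound for jointly Gaussian candidates.

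## 1 Introduction

A study with $n$ gold-standard pairs $(X_i,Y_i)$ and $N$ unlabeled covariates $\tilde X_i$ can borrow precision from a pretrained model $f$. Prediction-powered inference (PPI) and its tuned form PPI++ (Angelopoulos et al., 2023a,b) estimate $\theta=\mathbb EY$ by
$$\frac1n\sum_{i=1}^n\{Y_i-\lambda f(X_i)\}+\frac\lambda N\sum_{i=1}^Nf(\tilde X_i).$$
If $f$ comes from another domain, it is natural to correct it using the gold labels. Vadlamani et al. (2026) do so by cross-fitting, and they tune the source score and the correction jointly. Their aim is a "cheap lunch", in reply to the no-free-lunch result of Mani et al. (2026).

Their guarantees assume that the fitted correction converges to a fixed function. The cost of learning it is then of lower order, and they bound it up to constant and logarithmic factors in a sparse Gaussian model. When labels are scarce, however, the complexity of the correction is comparable to $n$. The cost is then of first order, and a constant factor separates a useful correction from a useless one. We find the efficiency bound in this regime.

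**Core Methodology.** We measure a correction by its description length, $\alpha n$ nats. This covers sparse calibration, quantized low-rank adapters and any other countable family. If $n/N\to\rho$, the bound is
$$V_\alpha=\frac{\rho\operatorname{Var}(Y)+\Psi_\alpha}{1+\rho},\qquad \Psi_\alpha=\sup_{T:\ I(G;Y\mid S,T)\le\alpha}\mathbb E\operatorname{Var}(Y\mid S,T).\tag{1}$$
We attain it by running exponential weights on a loss obtained from the convex dual of (1), and rectifying sequentially (Theorem 1). For the converse, we hide the correction among exponentially many look-alikes (Theorem 2). Finally, we prove a screening theorem: boundedly many selected candidates leave any given candidate with at most $\alpha+\varepsilon$ nats of further information about the label (Theorem 3).

**Key Differentiators.** The bound is *exact for every joint law* of source score, correction and label with $\mathbb EY^4<\infty$. It needs *no model for the labels and no convergence of the fitted predictor*. At $\alpha=0$ it is the semiparametric bound with covariates $(S,G)$, and for large $\alpha$ it approaches the bound with $S$ alone. It is a worst case over candidate families with a given description length. Structured families can be easier, and Theorem 4 gives the exact improvement for Gaussian ones.

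Robins et al. (1994) derived the semiparametric bound, and Lee and Kim (2026) study it for PPI. Analyses of cross-fitted PPI assume stability or a limit (Zrnic and Candès, 2024; Chernozhukov et al., 2026). Robins and Ritov (1997) showed that the semiparametric bound is not uniformly attainable over rich models. Mou et al. (2022) quantified the loss up to constants.

Our forecaster is the aggregating algorithm of Vovk (1998), used under a generalized mixability condition like that of Audibert (2009). For labels in $[0,1]$, the standard analysis bounds the excess prediction error by $\alpha/2$. That constant is optimal over all label sequences (Haussler et al., 1998), but it does not give the answer for a given law. Information bounds on Bayesian excess risk appear in Xu and Raginsky (2022) and Hafez-Kolahi et al. (2021). Lattimore and György (2021) use a related duality between such bounds and online algorithms. We know of no earlier exact efficiency bound of the form (1).

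## 2 Transfer calibration with an information budget

**Setting.** We observe $n$ independent draws of $(X,Y)$ from a target law $P$, and $N$ further draws from its covariate law $Q$, with $n/N\to\rho\in[0,\infty)$. The source score is $S=f_s(X)$. We are given countably many real-valued candidate corrections $g_j$, $j\in\mathcal J$, with code lengths $L_j$ satisfying $\sum_je^{-L_j}\le1$. These are fixed before the target data are seen. Everything, including the covariate space and $P=P_n$, may change with $n$. Logarithms are natural.

**Assumption 1.** $\sup_n\mathbb E_{P_n}Y^4<\infty$.

Let $\Pi$ be a law of $(S,G,Y)$ on $\mathbb R^3$. We say that $(P_n)$ **admits a $(\Pi,\alpha)$-correction** if there are indices $j_n$ such that $\limsup L_{j_n}/n\le\alpha$ and the law of $(S,g_{j_n}(X),Y)$ converges weakly to $\Pi$. The candidate $g_{j_n}$ need not recover the regression function.

For example, an adapter stored in $d$ bits has $L_j=d\log2$. A slowly refined net of the $s$-sparse vectors in the unit ball of $\mathbb R^p$ gives $\alpha=\lim s\log(p/s)/n$ when $p/s\to\infty$.

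**The bound.** Define $\Psi_\alpha(\Pi)$ and $V_\alpha(\Pi)$ by (1). The supremum is over all $T$, with values in a standard Borel space, defined jointly with $(S,G,Y)\sim\Pi$. The choice $T=G$ is always feasible. One can read $T$ as what the useful correction shares with its competitors. The constraint says that $n$ labels carry too little information to tell it apart from them.

**Proposition 1 (Shape of the bound).** *Let $\mathbb E_\Pi Y^4<\infty$, $I_*=I(G;Y\mid S)$ and $\tau^2=\mathbb E\operatorname{Var}(Y\mid S)$.*

*(a) $\Psi_\alpha$ is concave and nondecreasing in $\alpha$, and $\Psi_0=\mathbb E\operatorname{Var}(Y\mid S,G)$. Also $\Psi_\alpha\le\tau^2$, with equality for $\alpha\ge I_*$.*

*(b) If $0<\alpha\le I_*<\infty$, then $\Psi_\alpha\ge\Psi_0+(\alpha/I_*)(\tau^2-\Psi_0)$. If $Y\in[0,1]$, then $\Psi_\alpha\le\Psi_0+\alpha/2$.*

*(c) If $Y$ is binary, then $\Psi_\alpha<\tau^2$ if and only if $\alpha<I_*$.*

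Part (b) says that learning can consume a fraction $\alpha/I_*$ of the oracle gain. Part (c) locates the point where the guaranteed gain ends. For an event of prevalence $q$, a constant source and a perfect candidate, this point is the binary entropy $h_2(q)\sim q\log(1/q)$ as $q\to0$. The bound $\alpha/2$ shows a gain only for $\alpha<2q(1-q)$.

## 3 Sequential calibration and rectification: attaining the bound

**Calibration.** For an integer $r\ge1$, let $[x]_r$ be the point of $\Gamma_r=\{i/r:|i|\le r^2\}$ nearest to $x$. Consider a triple $c=(r,\beta,\ell)$, where $\beta>0$ and $\ell:\Gamma_r^3\to\mathbb R$. Write $\ell_j(x,y)=\ell([f_s(x)]_r,[g_j(x)]_r,y)$. After $k-1$ labeled observations, define probability weights and a predictor by
$$w_{k,j}\propto\exp\Big\{-L_j-\frac1\beta\sum_{i<k}\ell_j(X_i,[Y_i]_r)\Big\},$$
$$m_k^c(x)=\arg\min_{|m|\le r}\ \max_{y\in\Gamma_r}\Big\{(y-m)^2+\beta\log\sum_jw_{k,j}e^{-\ell_j(x,y)/\beta}\Big\}.\tag{2}$$

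Set aside a pilot sample of $n_0=\lceil n^{2/3}\rceil$ gold observations. Run (2) on the other $n'=n-n_0$, which we call the stream. Let $b=\log n$, and fix an enumeration of the triples with rational entries. The list $\mathcal M_k$ contains the zero function and each $m_k^c$ for which $c$ is among the first $\lfloor b\rfloor$ triples and has $r\le b$.

**Rectification.** Let $Y^b$ be $Y$ clipped to $[-b,b]$, and let $\widehat{\operatorname{Var}}$ denote the pilot sample variance. Choose $m_k\in\mathcal M_k$ to minimize $\widehat{\operatorname{Var}}(Y^b-m)$, and let $\bar m_k$ be its pilot mean. With $\pi=n/(n+N)$, set
$$\hat v_k=\pi\widehat{\operatorname{Var}}(Y^b)+(1-\pi)\widehat{\operatorname{Var}}(Y^b-m_k)+1/b.$$
Give step $k$ a fresh batch of $N_k$ unlabeled points, where $N_k$ is an independent unbiased rounding of $N/n$ to a neighboring integer. With independent random signs $\zeta_k$, define
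$$\xi_k=Y_k-(1-\pi)\{m_k(X_k)-\bar m_k\}+\pi\sum_{i=1}^{N_k}\{m_k(\tilde X_{k,i})-\bar m_k\}+\zeta_k/\sqrt b .$$
The last term prevents degenerate variances. If $Q$ is known, take $\pi=0$ and replace the batch term by $\mathbb E_Qm_k-\bar m_k$. Using the stabilizing weights of Luedtke and van der Laan (2016), put
$$\hat\theta=\frac{\sum_k\hat v_k^{-1/2}\xi_k}{\sum_k\hat v_k^{-1/2}},\qquad \hat V=\Big(\frac1{n'}\sum_k\hat v_k^{-1/2}\Big)^{-2}.\tag{3}$$

**Theorem 1 (Validity and efficiency).** *Under Assumption 1,*
$$\sqrt{n/\hat V}\,(\hat\theta-\theta)\xrightarrow{D}N(0,1).\tag{4}$$
*For every $(\Pi,\alpha)$ such that $(P_n)$ admits a $(\Pi,\alpha)$-correction,*
$$\hat V\le V_\alpha(\Pi)+o_p(1).$$

The procedure uses neither $\Pi$ nor $\alpha$, so it finds the best tradeoff between accuracy and description length on its own.

**Remark 1 (Negative transfer).** By Proposition 1(a),
$$V_\alpha\le\frac{\rho\operatorname{Var}(Y)+\min_\lambda\operatorname{Var}(Y-\lambda S)}{1+\rho},$$
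which is the variance of optimally tuned source PPI++ under $\Pi$. Likewise, $V_0$ is at most the jointly tuned variance in Theorem 3 of Vadlamani et al. (2026) with limiting correction $G$.

## 4 Minimax optimality

**Theorem 2 (Lower bound for all estimators).** *Fix $\Pi$ with $\mathbb E_\Pi Y^4<\infty$, $\alpha>0$ and $0<v<V_\alpha(\Pi)$. For all large $n$ there are a source score, at most $e^{\alpha n}$ candidates with $L_j=\alpha n$, and a finite set $\mathcal P_n$ of target laws with the following properties. Every sequence $P_n\in\mathcal P_n$ satisfies Assumption 1 and admits a $(\Pi,\alpha)$-correction. For all possibly randomized estimators $\tilde\theta_n$ and all $t>0$,*
$$\liminf_{n\to\infty}\max_{P\in\mathcal P_n}\mathbb P_P\big(\sqrt n\,|\tilde\theta_n-\theta(P)|>t\big)\ge2\Phi(-t/\sqrt v).$$
*If $\rho=0$, the laws in $\mathcal P_n$ share one covariate law, which may be known to the estimator.*

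By Theorem 1, the same tail probability for $\hat\theta$ is asymptotically at most $2\Phi(-t/\sqrt{V_\alpha})$. The two theorems therefore identify $V_\alpha$ exactly. Applied to midpoints, Theorem 2 shows that no asymptotically valid $(1-a)$ interval can guarantee half-length $z_{1-a/2}\sqrt{v'/n}$ for any $v'<V_\alpha$.

## 5 Joint tuning over few candidates: screening and Gaussian corrections

The predictor (2) uses every candidate. Joint tuning, as proposed by Vadlamani et al. (2026), uses the source and one correction. If that correction is a single candidate, almost all of the attainable gain can be lost. This is a form of the known suboptimality of selection in aggregation (Juditsky et al., 2008).

**Proposition 2 (One candidate is not enough).** *Let $S=0$, let $Y=G$ be a fair bit, and let $0<\alpha<\log2$. Then*
$$\operatorname{Var}(Y)-\Psi_\alpha=\frac{\log2-\alpha}{4\log2}.$$
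*For each $\varepsilon>0$ there are models with a $(\Pi,\alpha)$-correction in which the following holds. For any rule that selects one candidate, under some target law and with probability tending to one, no function of the selected candidate reduces $\operatorname{Var}(Y)$ by more than $(\log2-\alpha)^2+\varepsilon$.*

Boundedly many candidates are enough, however large the family is. In the rest of this section, $Q$ is known and $\mathcal J$ is finite for each $n$. Let $Z$ be a label in a finite set $\mathcal Z$. For each $j$, let $G_j(X)\in\mathcal G$ and $T_j(X)\in\mathcal T$ be finite-valued, with $G_j$ a function of $T_j$. Write $T_A=(T_j)_{j\in A}$.

**Theorem 3 (Screening).** *Let $0<\varepsilon\le1/2$ and $D=\lceil(|\mathcal Z|/\varepsilon)^8\log|\mathcal G|\rceil$. There is a rule that chooses $A_k\subseteq\mathcal J$, with $|A_k|\le D$, from the first $k-1$ observations, such that for every law of $(X,Z)$ with marginal $Q$ and every $j$,*
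$$\mathbb P\Big(\frac1n\sum_{k=1}^nI(G_j;Z\mid T_{A_k})>\frac{L_j}n+6\varepsilon\Big)\le Cn^{-1/4}.$$
*The information is computed for a fresh observation with $A_k$ held fixed. The constant $C$ depends only on $\varepsilon$, $|\mathcal Z|$, $|\mathcal G|$ and $|\mathcal T|$.*

This is a guarantee in the spirit of multicalibration (Hébert-Johnson et al., 2018). A union bound over the selected sets would charge for $D$ candidates. Theorem 3 charges for one, with constant one.

**Theorem 4 (Few candidates, and Gaussian corrections).** *Suppose Assumption 1 holds and $(P_n)$ admits a $(\Pi,\alpha)$-correction. For each integer $r\ge2$ there are lists $\mathcal M_k$, built without knowing $(\Pi,\alpha)$, whose members are functions of $S$ and at most $D(r)$ noise-perturbed candidates. The resulting estimator (3) satisfies (4). For each $\varepsilon>0$ and all large $r$, statements (a) and (b) hold with probability tending to one.*

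*(a) $\hat V\le\Psi_\alpha(\Pi)+\varepsilon$.*

*(b) If the $g_j(X)$ are jointly Gaussian, and $\mathbb Eg_j^2$ and $\mathbb ES^4$ are uniformly bounded, then*
$$\hat V\le\sigma^2e^{2\alpha}+\varepsilon,\qquad\sigma^2=\min_{\lambda_s,\lambda_\Delta}\operatorname{Var}_\Pi(Y-\lambda_sS-\lambda_\Delta G).$$

*(c) Conversely, let $\Pi$ be Gaussian, with $\sigma^2>0$ and $\alpha>0$. For every $0<v<\min\{\tau^2,\sigma^2e^{2\alpha}\}$, Theorem 2 holds at $\rho=0$ with candidates satisfying the hypotheses of (b).*

Part (b) covers linear corrections in Gaussian features with any covariance, and it assumes no model for $Y$ or $S$. Verzelen (2012) found exponential growth of this type in sparse Gaussian regression, with unspecified constants in the exponent. Joint Gaussianity of the family cannot be dropped. For Gaussian $\Pi$ and $\alpha\le I_*$, Proposition 1(b) gives $\Psi_\alpha\ge\sigma^2+2\alpha(\tau^2-\sigma^2)/\log(\tau^2/\sigma^2)$, which is unbounded in $\tau$.

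## 6 Concluding Remarks

When a correction is about as complex as the gold sample is large, (1) replaces the semiparametric bound. Adaptation need not do asymptotic harm, and its guaranteed benefit is set by the number of nats per label that it spends. Our procedures enumerate the candidates, so they establish what is statistically possible and are not efficient algorithms. We have treated only the mean, and Section 5 assumes a known covariate law.

**AI use statement.** This paper, including its proofs, was produced by an AI system.

**Reproducibility statement.** There are no experiments. All proofs are in the appendices.

## Appendix A: Properties of the bound

We use two facts throughout. Relative entropy is jointly lower semicontinuous under weak convergence. For any real random variable $U$,
$$\mathbb E(U-[U]_r)^2\le(1+\mathbb EU^4)/r^2.\tag{5}$$

**Lemma 1.** *The map $(\Pi,\alpha)\mapsto\Psi_\alpha(\Pi)$ is concave. If $\Pi_m\to\Pi$ weakly, $\sup_m\mathbb E_{\Pi_m}Y^4<\infty$ and $\alpha_m\to\alpha$, then $\limsup\Psi_{\alpha_m}(\Pi_m)\le\Psi_\alpha(\Pi)$. The supremum in (1) is attained when $\mathbb EY^4<\infty$.*

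*Proof.* Let $\mathcal N$ be the weakly closed set of laws on $\mathbb R^3$ under which $S$ is constant. Given $T$, the conditional law $\nu$ of $(S,G,Y)$ given $(S,T)$ has a distribution $\gamma$ on $\mathcal N$ with mean $\Pi$. Every such $\gamma$ arises in this way, by taking $T=\nu$. Hence
$$\Psi_\alpha(\Pi)=\sup\Big\{\int\operatorname{Var}_\nu(Y)\,d\gamma:\ \int\nu\,d\gamma=\Pi,\ \int I_\nu(G;Y)\,d\gamma\le\alpha\Big\}.$$
Mixing two feasible measures proves concavity.

Take $\gamma_m$ within $1/m$ of optimal for $(\Pi_m,\alpha_m)$. The means $\Pi_m$ are tight, so the $\gamma_m$ are tight by Markov's inequality. Pass to a subsequence that realizes the limsup and along which $\gamma_m\to\gamma$. The limit lives on $\mathcal N$ and has mean $\Pi$. It meets the information constraint because $I_\nu$ is nonnegative and lower semicontinuous.

For fixed $c$, the variance under $\nu$ of $Y$ clipped to $[-c,c]$ is bounded and continuous in $\nu$. Clipping changes the square root of the objective by at most $(\mathbb EY^4)^{1/2}/c$. So the objectives converge. Taking constant sequences proves attainment. ∎

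Call $(r,\beta,\ell)$ a **certificate** if, for every $s\in\Gamma_r$ and every law $\nu$ of $(G,Y)$ on $\Gamma_r^2$,
$$\operatorname{Var}_\nu(Y)\le\mathbb E_\nu\ell(s,G,Y)+\beta I_\nu(G;Y).\tag{6}$$

**Lemma 2 (Duality).** *If $\Pi$ is supported on $\Gamma_r^3$, $\alpha\ge0$ and $\varepsilon>0$, there is a rational certificate with $\mathbb E_\Pi\ell+\beta\alpha\le\Psi_\alpha(\Pi)+\varepsilon$.*

*Proof.* By Lemma 1, $\Psi$ is finite, concave and upper semicontinuous on the closed convex set $\{\text{laws on }\Gamma_r^3\}\times[0,\infty)$. It is therefore the infimum of its affine majorants. Absorbing constants into $\ell$, write a majorant that is within $\varepsilon/2$ at $(\Pi,\alpha)$ as $(\Pi',a)\mapsto\mathbb E_{\Pi'}\ell+\beta a$.

Since $\Psi\ge0$ for all $a$, we have $\beta\ge0$. Taking $\Pi'=\delta_s\otimes\nu$, $a=I_\nu(G;Y)$ and $T$ constant gives (6). Increasing $\beta$ and the entries of $\ell$ preserves (6), so we can make them rational with $\beta>0$. ∎

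*Proof of Proposition 1.* (a) Monotonicity and $\Psi_\alpha\le\tau^2$ are immediate, and Lemma 1 gives concavity. A constant $T$ is feasible when $\alpha\ge I_*$. If $I(G;Y\mid S,T)=0$, then
$$\mathbb E\operatorname{Var}(Y\mid S,T)=\mathbb E\operatorname{Var}(Y\mid S,T,G)\le\mathbb E\operatorname{Var}(Y\mid S,G),$$
with equality for $T=G$.

(b) The first claim follows from concavity. For the second, write
$$\mathbb E\operatorname{Var}(Y\mid S,T)=\mathbb E\operatorname{Var}(Y\mid S,T,G)+\mathbb E\big(\mathbb E[Y\mid S,T,G]-\mathbb E[Y\mid S,T]\big)^2.$$
The first term is at most $\Psi_0$. By Pinsker's inequality, the second is at most $\alpha/2$.

(c) Suppose $\Psi_\alpha=\tau^2$ and let $T$ attain it. Then $\mathbb E[Y\mid S,T]=\mathbb E[Y\mid S]$. For binary $Y$ this means $I(T;Y\mid S)=0$. Hence $\alpha\ge I(G;Y\mid S,T)=I(G,T;Y\mid S)\ge I_*$. The converse is in (a). ∎

## Appendix B: Proofs for the estimator

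**Lemma 3 (Regret).** *If $c=(r,\beta,\ell)$ is a certificate, then for every data sequence and every $j$,*
$$\sum_k\{[Y_k]_r-m_k^c(X_k)\}^2\le\sum_k\ell_j(X_k,[Y_k]_r)+\beta L_j.$$

*Proof.* Fix $k$ and put $s=[f_s(X_k)]_r$. Let $q$ be the law of $[g_i(X_k)]_r$ when $i\sim w_k$, and set $z_k(y)=\sum_gq(g)e^{-\ell(s,g,y)/\beta}$. For a law $p$ on $\Gamma_r$, define
$$\nu(g,y)=p(y)q(g)e^{-\ell(s,g,y)/\beta}/z_k(y).$$
Its $Y$-marginal is $p$, and $\mathrm{KL}(\nu\|q\otimes p)\ge I_\nu(G;Y)$. By (6),
$$-\beta\,\mathbb E_p\log z_k(Y)=\mathbb E_\nu\ell+\beta\,\mathrm{KL}(\nu\|q\otimes p)\ge\operatorname{Var}_p(Y).$$
Thus $\max_p\min_{|m|\le r}\mathbb E_p\{(Y-m)^2+\beta\log z_k(Y)\}\le0$.

This expression is linear in $p$ and convex in $m$. By the minimax theorem, the minimum value in (2) is at most zero. So the $k$th squared error is at most $-\beta\log z_k([Y_k]_r)$. The product telescopes:
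$$\prod_kz_k([Y_k]_r)=\frac{\sum_i\exp\{-L_i-\beta^{-1}\sum_k\ell_i(X_k,[Y_k]_r)\}}{\sum_ie^{-L_i}}.$$
The denominator is at most one. Keep only the term $i=j$ in the numerator. ∎

**Lemma 4 (Rectification).** *Suppose each $\mathcal M_k$ contains the zero function, has at most $n$ members bounded by $b$, and depends only on the first $k-1$ stream observations. Under Assumption 1, (4) holds. Moreover, $\hat V$ is at most the geometric mean of the $\hat v_k$, and uniformly in $k$,*
$$\hat v_k=\pi\operatorname{Var}(Y)+(1-\pi)\min_{m\in\mathcal M_k}\operatorname{Var}\{Y-m(X)\}+o_p(1).\tag{7}$$

*Proof.* The total batch size has mean $N-n_0N/n$ and variance at most $n$. So it is at most $N$ with probability tending to one, and we may argue as if unlabeled data were unlimited.

Condition on the stream and apply Hoeffding's inequality to the pilot, with a union bound over at most $n^2$ functions. The pilot means of $m$ and pilot variances of $Y^b-m$ are uniformly within $O_p(b^2\sqrt{\log n/n_0})$ of their population values.

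For $|m|\le b$, replacing $Y^b$ by $Y$ changes the second moment of the residual by at most $4\mathbb E[Y^2;|Y|>b]=O(b^{-2})$. It changes the mean by $O(b^{-3})$. Hence all the variance estimates are accurate to $O_p(b^{-2})$, which gives (7).

Let $\mathcal F_k$ be generated by the pilot and everything used in steps $1,\dots,k$. Then $m_k$, $\bar m_k$ and $\hat v_k$ are $\mathcal F_{k-1}$-measurable. Since $\pi\,\mathbb EN_k=1-\pi$, we have $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=\theta$ and
$$\operatorname{Var}(\xi_k\mid\mathcal F_{k-1})=\pi\operatorname{Var}(Y)+(1-\pi)\operatorname{Var}(Y-m_k)+\pi^2\operatorname{Var}(N_k)(\mathbb E_Qm_k-\bar m_k)^2+1/b.$$
This equals $\hat v_k+O_p(b^{-2})$ uniformly in $k$, and $\hat v_k\ge1/b$.

The martingale differences $d_k=(\xi_k-\theta)/\sqrt{n'\hat v_k}$ therefore have conditional variances summing to $1+o_p(1)$. For large $n$ we have $|\xi_k-Y_k|\le4b+1$, so $\sum_k\mathbb Ed_k^4=O(b^6/n)\to0$. The martingale central limit theorem applies to $\sum_kd_k=\sqrt{n'/\hat V}(\hat\theta-\theta)$, and $n'/n\to1$. The bound on $\hat V$ is the power mean inequality. ∎

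*Proof of Theorem 1.* Lemma 4 gives (4). For the variance bound, it suffices to find a further subsequence of any given subsequence along which the bound holds.

By a diagonal argument, assume that for each $r$ the law of $([S]_r,[g_{j_n}]_r,[Y]_r)$ converges to some $\Pi^r$. By tightness, $\Pi^r\to\Pi$ as $r\to\infty$, and the fourth moments of $Y$ stay bounded. Fix $\varepsilon>0$. For all large $r$, Lemmas 1 and 2 give a rational certificate $c=(r,\beta,\ell)$ with
$$\mathbb E_{\Pi^r}\ell+\beta\alpha\le\Psi_\alpha(\Pi)+2\varepsilon.$$
For large $n$, $m_k^c\in\mathcal M_k$.

Apply Lemma 3 with $j=j_n$ and divide by $n'$. The summands on both sides are bounded. Replacing them by their conditional expectations therefore changes each average by $o_p(1)$. This gives
$$\frac1{n'}\sum_k\mathbb E_P\{[Y]_r-m_k^c(X)\}^2\le\Psi_\alpha(\Pi)+2\varepsilon+o_p(1).$$
By (5) and Minkowski's inequality, replacing $[Y]_r$ by $Y$ increases the square root of the left side by $O(1/r)$.

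Now use (7) and $\hat V\le\sum_k\hat v_k/n'$. We also have $\pi\to\rho/(1+\rho)$ and $\operatorname{Var}_{P_n}Y\to\operatorname{Var}_\Pi Y$. Letting $r\to\infty$ and $\varepsilon\to0$ finishes the proof. ∎

## Appendix C: Minimax lower bound

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose experiments indexed by $h\in\mathbb R$ are locally asymptotically normal with information $J>0$, and $\sqrt n\{\theta_n(h)-\theta_n(0)\}\to\kappa h$ with $\kappa\neq0$. Then every estimator sequence satisfies
$$\sup_{F\text{ finite}}\liminf_n\max_{h\in F}\mathbb P_h\big(\sqrt n|\tilde\theta_n-\theta_n(h)|>t\big)\ge2\Phi(-t\sqrt J/|\kappa|).\tag{8}$$

*Proof of Theorem 2.* Write $\pi_0=\rho/(1+\rho)$ and include $S$ in $T$.

**Step 1: a local family.** Start from an optimal $T$ in (1), and let it also reveal $G$ on an independent event of small probability. This gives a law $\mu$ of $(T,G,Y)$ with $I(G;Y\mid T)<\alpha$ and
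$$v_1:=\pi_0\operatorname{Var}(Y)+(1-\pi_0)\mathbb E\operatorname{Var}(Y\mid T)>v.$$
Let $Y^c$ be $Y$ clipped to $[-c,c]$, and define the bounded, centered score
$$u=Y^c-\mathbb E[Y^c\mid T]+\pi_0\{\mathbb E[Y^c\mid T]-\mathbb EY^c\}.$$
Put $\kappa=\mathbb E[uY]$ and $J=\mathbb E\operatorname{Var}(Y^c\mid T)+\pi_0\operatorname{Var}(\mathbb E[Y^c\mid T])$. Both tend to $v_1$ as $c\to\infty$. Fix $c$ with $\kappa^2/J>v$.

For $h$ in the grid $\mathcal H_n=\{i/n:|i|\le n^{5/4}\}$, let $d\mu_h=(1+hu/\sqrt n)\,d\mu$. These densities tend to one uniformly. A real $h$ will stand for its nearest grid point.

**Step 2: the candidates.** Let $M=\lfloor e^{\alpha n}/|\mathcal H_n|\rfloor$. The covariate is
$$X=\big(T,(G_{h',j'})_{h'\in\mathcal H_n,\,j'\le M}\big),$$
and the candidates are its coordinates $G_{h',j'}$.

Under $P_{h,j}$, draw $(T,G_{h,j},Y)\sim\mu_h$. Then draw every other coordinate $G_{h',j'}$ independently from the $\mu_{h'}$-law of $G$ given $T$. Let $\mathcal P_n=\{P_{h,j}\}$. Every sequence from $\mathcal P_n$ satisfies Assumption 1 and admits a $(\Pi,\alpha)$-correction.

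Define a reference law $R_h$ by drawing $(T,Y)$ from $\mu_h$ and then drawing *every* coordinate independently given $T$, as above. The laws $P_{h,j}$ and $R_h$ have the same covariate law and the same mean of $Y$. If $\rho=0$, then $\mathbb E[u\mid T]=0$, so this covariate law does not depend on $h$.

**Step 3: the useful candidate is hidden.** This step is the soft-covering argument of Wyner (1975); see also Cuff (2013). Fix a real $h$, and let
$$\omega_h(t,g,y)=\frac{d\mu_h(g\mid t,y)}{d\mu_h(g\mid t)}.$$
The likelihood ratio of all the data under $P_{h,j}$ relative to $R_h$ is $\Lambda_j=\prod_{i\le n}\omega_h(T_i,G_{h,j,i},Y_i)$.

Tilting by $u(T,Y)$ leaves the law of $G$ given $(T,Y)$ unchanged. It changes the density of $G$ given $T$ by a factor $1+O(n^{-1/2})$. Thus $\log\omega_h=\log\omega_0+O(n^{-1/2})$ uniformly. Also $\mu_h^n$ is contiguous to $\mu^n$. By the law of large numbers, $n^{-1}\log\Lambda_j\to I(G;Y\mid T)$ in $P_{h,j}$-probability.

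Choose $\alpha'$ with $I(G;Y\mid T)<\alpha'<\alpha$. Under $R_h$, given $(T_i,Y_i)_{i\le n}$, the $\Lambda_j$ are i.i.d. with mean one. Split each $\Lambda_j$ according to whether it exceeds $e^{\alpha'n}$. Bound the centered large parts in $L^1$ and the centered small parts in $L^2$. This yields
$$\mathbb E_{R_h}\Big|\frac1M\sum_j\Lambda_j-1\Big|\le2\,\mathbb P_{P_{h,1}}(\Lambda_1>e^{\alpha'n})+\sqrt{e^{\alpha'n}/M}\longrightarrow0.$$
So the error probability of any estimator, averaged over $j$, is within $o(1)$ of its error probability under $R_h$.

**Step 4: the reference experiment.** Under $R_h$, the conditional law of the candidates given $(T,Y)$ does not depend on $h$. The likelihood therefore involves only the labeled pairs $(T,Y)$, with score $u$, and the unlabeled values of $T$, with score $\mathbb E[u\mid T]$. Both scores are bounded.

Expanding the logarithm gives local asymptotic normality with information
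$$\lim_n\big\{\mathbb Eu^2+(N/n)\,\mathbb E(\mathbb E[u\mid T])^2\big\}=J.$$
For $\rho>0$ this uses $\pi_0^2(1+1/\rho)=\pi_0$. For $\rho=0$ the second term is identically zero. Also $\sqrt n\{\theta(R_h)-\theta(R_0)\}\to\kappa h$. Now apply (8), and use Step 3 for each $h\in F$. ∎

*Proof of Proposition 2.* Here $I(G;Y\mid T)=\mathbb Eh_2(p_T)$, where $p_T=\mathbb P(Y=1\mid T)$. We have $p(1-p)\le h_2(p)/(4\log2)$ (Topsøe, 2001), with equality at $p\in\{0,1/2,1\}$. Letting $T$ reveal $Y$ except with probability $\alpha/\log2$ shows that $\Psi_\alpha=\alpha/(4\log2)$.

Next let $T$ be a fair bit, and let $Y=G$ differ from $T$ independently with probability $a$, where $h_2(a)<\alpha$. Use Steps 2 and 3 with $\mathcal H_n=\{0\}$. For any selector $\hat\jmath$,
$$\frac1M\sum_j\mathbb P_{P_{0,j}}(\hat\jmath=j)\le\mathbb P_{P_{0,1}}(\Lambda_1>e^{\alpha'n})+e^{\alpha'n}/M\to0.$$
Every wrong candidate is a fair bit with correlation $(1-2a)^2$ with $Y$. Its best function reduces the variance by $(1-2a)^4/4$. By Pinsker's inequality, this is at most $\{\log2-h_2(a)\}^2$. Take $h_2(a)$ close to $\alpha$. ∎

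## Appendix D: Proofs for screening and Gaussian corrections

*Proof of Theorem 3.* Put $B=|\mathcal Z|/\varepsilon$. Candidate $j$ starts with wealth $e^{-L_j}$. At step $k$, let $w$ be the normalized wealth vector.

**Step 1: selection.** Start with $A=\emptyset$. While some $i$ satisfies $\sum_jw_jI(G_i;G_j\mid T_A)>B^{-8}$, add $i$ to $A$. This uses only $Q$ and $w$.

Each addition lowers $\sum_jw_jH(G_j\mid T_A)$ by more than $B^{-8}$, because $T_i$ determines $G_i$. This sum lies in $[0,\log|\mathcal G|]$. The loop therefore stops at a set $A_k$ with $|A_k|\le D$ and
$$\sum_{i,j}w_iw_jI(G_i;G_j\mid T_{A_k})\le B^{-8}.\tag{9}$$
This is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Write $T=T_{A_k}$.

**Step 2: tracking the label law on changing cells.** Let $f(x)$ be the probability vector of $Z$ given $X=x$. Each candidate $j$ keeps its own function $F_k$ from covariates to probability vectors, with $F_1$ uniform. For each cell $E$ of the partition generated by $(T,G_j)$, put
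$$e_k(E)=\mathbb E_Q[\mathbf 1_E(f-F_k)],\qquad\hat e_k(E)=\mathbf 1_E(X_k)\,\delta_{Z_k}-\mathbb E_Q[\mathbf 1_EF_k].$$
Given the past, $\hat e_k(E)$ has mean $e_k(E)$, and $\|\hat e_k(E)\|_2^2\le2$.

Let $F_{k+1}$ be the pointwise Euclidean projection of $F_k+n^{-1/2}\sum_E\hat e_k(E)\mathbf 1_E$ onto the simplex. In the norm of $L^2(Q)$,
$$\mathbb E\|F_{k+1}-f\|^2\le\mathbb E\|F_k-f\|^2-\frac2{\sqrt n}\,\mathbb E\sum_E\|e_k(E)\|_2^2+\frac2n.$$
Since $\|F_1-f\|^2\le2$, summing gives $\sum_k\mathbb E\sum_E\|e_k(E)\|_2^2\le2\sqrt n$.

There are at most $|\mathcal T|^D|\mathcal G|$ cells. By Cauchy–Schwarz, $\eta_k=\sum_E\|e_k(E)\|_1$ satisfies
$$\frac1n\sum_k\mathbb E\eta_k\le Cn^{-1/4}.\tag{10}$$

**Step 3: betting.** On the cell $E=\{T=t,G_j=g\}$, define
$$p_j(z\mid t,g)=(1-\varepsilon)\,\mathbb E_Q[F_k(z)\mid E]+1/B,$$
using the uniform distribution on null cells. Let
$$q_j(z\mid t)=\sum_gQ(G_j=g\mid T=t)\,p_j(z\mid t,g).$$
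Multiply the wealth of $j$ by $\Lambda_{k,j}(X_k,Z_k)$, where
$$\Lambda_{k,j}(X,z)=\frac{p_j(z\mid T,G_j)}{q_j(z\mid T)}\in[1/B,B].$$
Each candidate is thus rewarded only for what it adds to the selected ones. The update resembles that for specialists (Freund et al., 1997).

**Step 4: total wealth grows slowly.** Fix $z$. Given $T$, the variable $\Lambda_{k,j}(X,z)$ is a function of $G_j$ with mean one. By Pinsker's and Jensen's inequalities,
$$\mathbb E_Q\big[(\Lambda_{k,i}-1)(\Lambda_{k,j}-1)\big]\le B^2\sqrt{I(G_i;G_j\mid T)}.$$
With (9) and Jensen's inequality again, this gives $\mathbb E_Q\{\sum_jw_j\Lambda_{k,j}(X,z)-1\}^2\le B^{-2}$.

However $Z$ depends on $X$, it follows that
$$\mathbb E\Big[\sum_jw_j\Lambda_{k,j}(X_k,Z_k)\,\Big|\,\text{past}\Big]\le1+\sum_z\mathbb E_Q\Big|\sum_jw_j\Lambda_{k,j}(X,z)-1\Big|\le1+\varepsilon.$$
The final total wealth has mean at most $e^{\varepsilon n}$. By Markov's inequality, with probability at least $1-e^{-\varepsilon n}$,
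$$\sum_k\log\Lambda_{k,j}(X_k,Z_k)\le L_j+2\varepsilon n.\tag{11}$$

**Step 5: wealth grows with information.** Let $p^*(z\mid t,g)=(1-\varepsilon)P(z\mid t,g)+1/B$. Both $p_j$ and $p^*$ are at least $1/B$, so $\mathbb E_P|\log p_j-\log p^*|\le B\eta_k$. We also have
$$\mathbb E_P\log p^*\ge-H(Z\mid T,G_j)-2\varepsilon,\qquad-\mathbb E_P\log q_j\ge H(Z\mid T).$$
Therefore
$$\mathbb E[\log\Lambda_{k,j}(X_k,Z_k)\mid\text{past}]\ge I(G_j;Z\mid T_{A_k})-2\varepsilon-B\eta_k.$$
By Azuma's inequality, the average of the $\log\Lambda_{k,j}$ is within $\varepsilon$ of the average of their conditional means, except with exponentially small probability. By (10), the average of $B\eta_k$ is at most $\varepsilon$, except with probability $Cn^{-1/4}$. Combining these facts with (11) proves the theorem. ∎

*Proof of Theorem 4.* Augment $X$ with independent standard normals $\chi_j$, and put $\tilde g_j=g_j+\chi_j/r$. Apply Theorem 3 to the stream with accuracy $1/r$ and
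$$Z=([S]_r,[Y]_r),\qquad G_j=[\tilde g_j]_r,\qquad T_j=(G_j,[\tilde g_j]_{r'}),\qquad r'=r^2D.$$
This is not circular, since $D=D(r)$ does not depend on $|\mathcal T|$.

Let $\mathcal M_k$ consist of all $\Gamma_r$-valued functions of $([S]_r,T_{A_k})$. Its size is bounded in terms of $r$, so Lemma 4 applies for large $n$ and gives (4). With $j=j_n$, write
$$v(A)=\mathbb E\operatorname{Var}(Y\mid[S]_r,T_A),\qquad I(A)=I(G_j;Z\mid T_A).$$
Apply (5) to the conditional mean of $Y$, and use (7) and Theorem 3. With probability tending to one,
$$\hat v_k\le v(A_k)+C/r^2\ \text{ for all }k,\qquad\frac1{n'}\sum_kI(A_k)\le\alpha+7/r.\tag{12}$$
Here and below, $C$ does not depend on $r$.

**(a)** Hold the sets $A_k$ fixed. Let $K$ be uniform on $\{1,\dots,n'\}$, independent of a fresh observation, and put $T=(K,T_{A_K})$. By the chain rule and (12), $I(G_j;[Y]_r\mid[S]_r,T)\le\alpha+7/r$.

Let $\Pi_n^r$ be the law of $([S]_r,G_j,[Y]_r)$. By (1) and (5),
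$$\hat V\le\frac1{n'}\sum_kv(A_k)+C/r^2\le\Psi_{\alpha+7/r}(\Pi_n^r)+C/r.$$
We have $\Pi_n^r\to\Pi$ whenever $r,n\to\infty$, so Lemma 1 proves (a).

**(b)** We claim that
$$\limsup_{r\to\infty}\limsup_{n\to\infty}\max_{|A|\le D}v(A)e^{-2I(A)}\le\sigma^2.\tag{13}$$
Given (13) and $\delta>0$, (12) yields $\hat v_k\le(\sigma^2+\delta)e^{2I(A_k)}$ for large $r$ and $n$. Taking geometric means gives $\hat V\le(\sigma^2+\delta)e^{2\alpha+14/r}$, which proves (b).

To prove (13), take any sequence of $(r,n,A)$ with $r,n\to\infty$ and $|A|\le D(r)$. Decompose $\tilde g_j=R+W$, where
$$R=\mathbb E[\tilde g_j\mid\tilde g_A]=a_0+\sum_{i\in A}a_i\tilde g_i.$$
The residual $W$ is Gaussian and independent of $(R,T_A)$.

The covariance matrix of $\tilde g_A$ is at least $r^{-2}$ times the identity, so $\sum_{i\in A}a_i^2\le Cr^2$. The variable $\bar R=a_0+\sum_{i\in A}a_i[\tilde g_i]_{r'}$ is a function of $T_A$. By (5),
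$$\|R-\bar R\|_2\le Cr\sqrt D/r'\to0.$$

Let $(\lambda_s,\lambda_\Delta)$ attain $\sigma^2$, and put $U=Y-\lambda_sS-\lambda_\Delta R$. The pair $(U,W)$ has bounded fourth moments. Along a subsequence it converges in law, with its second moments, to a pair $(U_\infty,W_\infty)$ in which $W_\infty$ is Gaussian. Since $\lambda_s[S]_r+\lambda_\Delta\bar R$ is a function of $([S]_r,T_A)$,
$$\limsup v(A)\le\operatorname{Var}(U_\infty).$$
Since $U-\lambda_\Delta W=Y-\lambda_sS-\lambda_\Delta\tilde g_j$, we also have $\operatorname{Var}(U_\infty-\lambda_\Delta W_\infty)=\sigma^2$.

Now $I(A)$ is the relative entropy of $(Z,G_j,T_A)$ with respect to $(Z,G',T_A)$, where $G'$ is a copy of $G_j$ that is conditionally independent of $Z$ given $T_A$. We can take $G'=[R'+W']_r$. Here $R'$ is resampled from the law of $R$ given $T_A$, and $W'$ is an independent copy of $W$.

Apply to both triples the map
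$$\big((s,y),g,t\big)\mapsto\big(y-\lambda_ss-\lambda_\Delta\bar R(t),\ g-\bar R(t)\big).$$
The images are within $o(1)$ in $L^2$ of $(U,W)$ and $(U,W')$ respectively. Data processing and lower semicontinuity give $\liminf I(A)\ge I(U_\infty;W_\infty)$.

If $U_\infty$ or $W_\infty$ is constant, then $\operatorname{Var}(U_\infty)\le\sigma^2$ and we are done. Otherwise let $\varrho$ be their correlation. Since $W_\infty$ is Gaussian, the maximum entropy inequality gives $I(U_\infty;W_\infty)\ge-\frac12\log(1-\varrho^2)$. Hence
$$\limsup v(A)e^{-2I(A)}\le(1-\varrho^2)\operatorname{Var}(U_\infty)\le\operatorname{Var}(U_\infty-\lambda_\Delta W_\infty)=\sigma^2.$$
This proves (13).

**(c)** Take $T=(S,G+a\chi)$, with $\chi$ an independent standard normal. Then
$$I(G;Y\mid T)=\tfrac12\log\{\operatorname{Var}(Y\mid T)/\sigma^2\}.$$
As $a$ grows from zero, $\operatorname{Var}(Y\mid T)$ moves continuously from $\sigma^2$ toward $\tau^2$. Choose $a$ with $\operatorname{Var}(Y\mid T)>v$ and $I(G;Y\mid T)<\alpha$.

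Repeat the proof of Theorem 2 with $u=Y-\mathbb E[Y\mid T]$ and $d\mu_h\propto e^{hu/\sqrt n}d\mu$. This tilt fixes the law of $T$ and translates $(G,Y)$ by a vector of size $O(|h|/\sqrt n)$. The candidates in Step 2 are therefore jointly Gaussian with bounded second moments.

By translation, the law of $\log\omega_h$ under $\mu_h$ does not depend on $h$, so Step 3 applies. The reference experiment in Step 4 is a Gaussian shift with $J=\kappa=\operatorname{Var}(Y\mid T)$. Thus $\kappa^2/J>v$, and (8) completes the proof. ∎
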